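\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Ek}{\mathbb E_k}
\newcommand{\B}{\mathcal B}
\newcommand{\Q}{\mathcal Q}
\newcommand{\I}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\qhat}{\widehat q}
\newcommand{\ahat}{\widehat a}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Expl}{\operatorname{Expl}}

\title{Optimal Alignment Guarantees for Every Group,\\ Without Group Labels}
\author{Claude}
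\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing groupwise distortion guarantees for preference-based alignment protect
groups that are listed before training and whose members can be recognized. We
remove both requirements by letting each user answer $n$ pairwise comparisons,
where $n$ need not grow with the number of candidate responses. Under individual
Bradley--Terry comparisons with inverse temperature $\beta$, an efficient
algorithm learns one policy under which \emph{every} set of users, of any mass
$p$, has welfare within $O(1/(\beta\sqrt{np})+1/(np))$ of its own best lottery.
The sets may be defined by the unobserved utilities themselves. A lower bound
matches this rate up to an absolute constant. For fixed $\beta$, a less
efficient training procedure attains the same rate while keeping every served
lottery inside a KL ball. We also determine, up to logarithms, what is possible
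with no utility model: the best advantage of a fixed lottery over the policy,
on the worst group of mass $p$, is $\widetilde\Theta((np)^{-1/4})$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

An aligned language model is trained on comparisons from people who disagree.
G\"olz, Haghtalab, and Yang (GHY)~\citep{golz2025} measure the resulting loss by
\emph{distortion}, the factor by which the learned distribution over responses,
or \emph{lottery}, falls short of the best average utility. With one
Bradley--Terry comparison per user, the optimal factor is
$(\beta/2)\coth(\beta/2)$, and Nash learning from human feedback
\citep{munos2024} attains it. \citet{brodkey2026} obtain this factor on each of
$K$ overlapping groups at once, using a policy that reads each user's group
memberships.

Such a guarantee reaches only as far as the list of groups. The users whom a
model serves badly may have nothing in common except their preferences, and a
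policy that reads only labels cannot help them. If $1/p$ unlabeled groups of
equal size each value a different response, one of them suffers distortion at
least $1/p$.

A deployed system can also ask its user to compare responses. Finding a user's
favorite among $m$ responses takes $\Omega(m)$ comparisons, which is too many
when $m$ is large. We ask whether a number of comparisons independent of $m$
can replace the list altogether, so that every group competes with its own best
lottery, and we determine how many are needed.

\subsection{Our model and contribution}
We learn from sampled users and then deploy a policy that asks each new user at
most $n$ comparisons before serving a lottery. A \emph{group} is any set $S$ of
users, with mass $p_S$. The learner is never told what the groups are or who
belongs to them. We assume no structure across users, such as clusters, low
rank, or shared features.

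\paragraph{Welfare for every group.}
Our algorithm, Menu Learning from Human Feedback (MLHF), learns a distribution
over short lists of responses and selects from the list by a tournament. With
high probability, its welfare $W_S$ and the best fixed-lottery welfare
$W_S^\star$ satisfy
\[
W_S\ \ge\ W_S^\star-O\!\left(\frac1{\beta\sqrt{np_S}}+\frac1{np_S}\right)
\qquad\text{for all groups $S$ simultaneously}
\]
(Theorem~\ref{thm:welfare}). The bound has no logarithmic factors and does not
depend on $m$. The algorithm runs in polynomial time and does not know $\beta$.
The resulting distortion bound tends to one on every group with positive
benchmark, however much its members disagree. The rate is optimal up to an
absolute constant, even for a policy that knows the population
(Theorem~\ref{thm:welfare-lower}). For fixed $\beta$, it also holds when every
served lottery must stay within a KL ball (Theorem~\ref{thm:kl}).

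\paragraph{Comparison guarantees without a utility model.}
The main theorem of \citet{brodkey2026} allows arbitrary, possibly cyclic,
preferences. It bounds \emph{exploitability}, the largest average winning margin
of a fixed lottery over the policy, on each listed group. We bound
exploitability by $\widetilde O((np_S)^{-1/4})$ on all groups
(Theorem~\ref{thm:comparison}). The slower exponent is unavoidable
(Theorem~\ref{thm:comparison-lower}). Thus, for fixed $\beta$, error
$\varepsilon$ on all groups of mass $p$ costs $\Theta(1/(p\varepsilon^2))$
comparisons per user under Bradley--Terry preferences, and
$\widetilde\Theta(1/(p\varepsilon^4))$ in general.

\paragraph{Costs and limitations.}
We use more feedback than the one-comparison model: deployed users answer
questions, and training users answer more than one. Section~\ref{sec:barrier}
shows that both changes are necessary. Under a KL constraint, our training
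procedure needs polynomially many comparisons but time exponential in $m$. We
do not know whether this can be avoided. The results are theoretical, and we
have not optimized constants.

\paragraph{Connections to prior work.}
Our starting point is the \emph{stable lottery} of \citet{cheng2020}, brought to
alignment by \citet{cai2026}. It is a random list of $k$ responses such that any
fixed response beats the whole list for at most a $1/(k+1)$ fraction of users
in expectation. Following it with noisy selection loses order
$1/(kp)+\sqrt{k/n}$ at $\beta=1$. This is at best $(np)^{-1/3}$, and only for
the mass $p$ to which $k$ was tuned. We reach the optimal rate at all masses by
learning, along with the list, how precisely each entry should be measured.
Section~\ref{sec:related} gives further comparisons and credits the tools we use.

\section{Preliminaries}
\label{sec:model}

There are $m\ge2$ responses, called \emph{alternatives}. A user is drawn from a
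fixed population and has an observable context $X$ and an unobserved
antisymmetric matrix $M\in[-1,1]^{m\times m}$. Asked to compare $a$ with $b$, the
user picks $a$ with probability $(1+M_{ab})/2$. Given the user, answers are
independent, including answers to a repeated question. A comparison of $a$ with
itself is a fair coin. Logarithms are natural unless a base is shown, and $C,c$
denote positive absolute constants that may change between occurrences.

\paragraph{Lotteries and policies.}
Given a full-support reference lottery $\piref$ and a radius $\tau$, the
feasible lotteries are $\B_\tau:=\{q:\KL(q\|\piref)\le\tau\}$. As in GHY, this is
the \emph{alignment setting}, and the special case in which all lotteries are
feasible is the \emph{social choice setting}. An \emph{$n$-comparison policy}
$\pi$, for $n\ge2$, observes $X$, asks at most $n$ adaptively chosen
comparisons, and serves a lottery $\qhat\in\B_\tau$. A \emph{duel} between
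lotteries $q$ and $q'$ compares one draw from each. Its outcome is $\pm1$, with
mean $M(q,q'):=q^\top Mq'$.

\paragraph{Groups and optional labels.}
A group $S$ is any event of positive probability determined by the user. It may
depend on $X$, on $M$, or on any other hidden attribute. Labels are not
required, but we can use them when they exist. Let $G_1,\dots,G_K$ be groups
determined by $X$, where $G_1$ contains everyone. Write $\Ek$ and $\Pr_k$ for
conditioning on $G_k$, and set
\[
p_S:=\max_{k:\,S\subseteq G_k}\Pr(S\mid G_k)\ \ge\ \Pr(S),
\qquad
p_{\min}:=\min_k\Pr(G_k).
\]
Without labels, $K=1$, $p_S=\Pr(S)$, and $p_{\min}=1$. A labeled group has
$p_S=1$.

\begin{definition}[Exploitability on a group]
For a policy $\pi$ serving $\qhat$, let
$\Expl_S(\pi):=\sup_{q\in\B_\tau}\E[M(q,\qhat)\mid S]$. The expectation covers
a fresh user, that user's answers, and the policy's randomness.
\end{definition}

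\paragraph{A utility model for welfare.}
Only the welfare results use the following assumption.

\begin{assumption}[Individual Bradley--Terry comparisons]
\label{ass:bt}
Each user has a utility vector $U\in[0,1]^m$ and picks $a$ over $b$ with
probability $\sigma(\beta(U(a)-U(b)))$, where $\beta>0$ and
$\sigma(z)=1/(1+e^{-z})$.
\end{assumption}

We write $W_S(\pi):=\E[\qhat^\top U\mid S]$ and
$W_S^\star:=\max_{q\in\B_\tau}\E[q^\top U\mid S]$. The distortion on $S$ is
$W_S^\star/W_S(\pi)$.

\section{Simultaneous guarantees for all groups}
\label{sec:results}

In the next three theorems, $\delta\in(0,1)$, the policy $\pi$ is the
$n$-comparison policy returned by the corresponding version of MLHF, and the
number of independent training users satisfies
\begin{equation}
T\ \ge\ \frac{C\,mn\log n\,\log(Kmn/\delta)}{p_{\min}}.
\label{eq:users}
\end{equation}
Each conclusion holds for all groups on a single training event of probability
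at least $1-\delta$.

\begin{theorem}[Welfare for every group]
\label{thm:welfare}
In the social choice setting under Assumption~\ref{ass:bt}, every group $S$
satisfies
\[
W_S(\pi)\ \ge\ W_S^\star-C\left(\frac1{\beta\sqrt{np_S}}+\frac1{np_S}\right).
\]
MLHF does not use $\beta$, asks each training user at most $n$ comparisons, and
runs in time polynomial in $m,n,K,T$.
\end{theorem}

The theorem also competes with labels that the learner never had. Partition the
users into any $k$ cells $S_1,\dots,S_k$. Averaging over the cells and applying
Cauchy--Schwarz shows that population welfare is at least
\[
\sum_{j=1}^k\Pr(S_j)\,W_{S_j}^\star
-C\left(\frac1\beta\sqrt{\frac kn}+\frac kn\right).
\]
The sum is the welfare of a planner who knows all utilities and serves each cell
its best lottery.

\begin{theorem}[Welfare under a KL constraint]
\label{thm:kl}
In the alignment setting under Assumption~\ref{ass:bt} with known $\beta$, every
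group $S$ satisfies
\[
W_S(\pi)\ \ge\ W_S^\star-\frac{C_\beta}{\sqrt{np_S}},
\]
where $C_\beta$ depends only on $\beta$. Each training user answers at most
$m^2n$ comparisons.
\end{theorem}

\begin{theorem}[Comparison guarantee for every group]
\label{thm:comparison}
For arbitrary margin matrices, in either setting, every group $S$ satisfies
\[
\Expl_S(\pi)\ \le\ \frac{C(\log n)^{5/4}}{(np_S)^{1/4}}.
\]
In the social choice setting, MLHF runs in polynomial time and asks each
training user at most $n$ comparisons. In the alignment setting it asks at most
$m^2n$.
\end{theorem}

\paragraph{From comparisons to welfare.}
The linearization of \citet[Lemma~1]{golz2025} states that
$2\sigma(\beta(u-v))-1\le\frac\beta2u-\tanh(\frac\beta2)v$ for $u,v\in[0,1]$. Take
$u$ to be the utility of the served response and $v$ that of a draw from the
group's best feasible lottery. Averaging under Assumption~\ref{ass:bt} gives
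\[
W_S(\pi)\ \ge\ \frac{\tanh(\beta/2)}{\beta/2}\,W_S^\star-\frac2\beta\Expl_S(\pi).
\]
Theorem~\ref{thm:comparison} therefore gives GHY's factor on all groups under a
KL constraint, without knowledge of $\beta$ and without the constant $C_\beta$.

\subsection{Why the rates cannot be improved}
\label{sec:barrier}

Both lower bounds are in the social choice setting with no context. They hold
for policies that know the population, so no amount of training avoids them.

\begin{theorem}[Optimality of the welfare rate]
\label{thm:welfare-lower}
Let $\beta>0$, $0<p\le1/8$, and $m\ge4n+2$. There is a population satisfying
Assumption~\ref{ass:bt} on which every $n$-comparison policy $\pi$ has a group
$S$ with $\Pr(S)\ge p$ and
\[
W_S^\star-W_S(\pi)\ \ge\
c\min\left\{1,\ \frac1{\beta\sqrt{np}}+\frac1{np}\right\}.
\]
\end{theorem}

\begin{theorem}[Optimality of the exponent $1/4$]
\label{thm:comparison-lower}
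Let $0<p\le1/8$. There is a population of users with deterministic answers, over
$m=O(n^3)$ alternatives, on which every $n$-comparison policy $\pi$ has a group
$S$ with $\Pr(S)\ge p$ and
\[
\Expl_S(\pi)\ \ge\ \frac{c}{\log n}\min\left\{1,\ (np)^{-1/4}\right\}.
\]
\end{theorem}

Appendices~\ref{app:welfare-lower} and~\ref{app:comparison-lower} contain the
proofs. The intuition for the second is that each pair carries one bit, whose
bias is of order $\varepsilon$. Judging an alternative then takes
$1/\varepsilon^2$ different informative opponents, and finding each such
opponent takes $1/(p\varepsilon^2)$ comparisons.
Appendix~\ref{app:welfare-lower} also shows that one comparison per
\emph{training} user cannot give any guarantee of this kind independent of $m$.

\section{Menu Learning from Human Feedback}
\label{sec:algorithm}

MLHF maintains a full-support \emph{prior} $\mu$ over a finite set $\I$ of
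\emph{items}. It has two subroutines, each asking a user at most $n$
comparisons. The \emph{selection rule} samples a menu of items from $\mu$ and
decides what to serve. The \emph{audit} takes $\mu$ and a challenger $i\in\I$ and
returns a score in $[0,1]$, which is meant to be large when the user would be
better off with the challenger. Let $g(\mu,i)$ be the expected score given the
user.

\begin{definition}[Balanced audit]
An audit is \emph{$\theta$-balanced} if $\sum_i\mu(i)g(\mu,i)\le\theta$ for every
user and every prior $\mu$.
\end{definition}

Balance concerns a single user and a challenger drawn from the prior itself.
Training converts it into a guarantee against every fixed challenger, on average
over users.

\paragraph{Training.}
A \emph{short interview} audits one uniformly random item, records its score in
that coordinate of a vector $y\in[0,1]^\I$, and sets the other coordinates to
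zero. A \emph{long interview} asks every pair $n$ times and replays the audit of
every item on the stored answers. Each replay has the correct marginal law.
In both cases $y(i)$ has mean $g(\mu,i)/R$ given the user, where $R=|\I|$ for
short interviews and $R=1$ for long ones. We use short interviews in the social
choice setting and long ones in the alignment setting.

\begin{algorithm}[htbp]
\caption{Menu Learning from Human Feedback (MLHF)}
\label{alg:main}
\begin{algorithmic}[1]
\Require items $\I$, a selection rule, a $\theta$-balanced audit, labels
$G_1,\dots,G_K$
\State Set $w_{1,k,i}=1$ for all $k\in[K]$ and $i\in\I$.
\For{$t=1,\dots,T$}
  \State Save the priors
  $\mu_t^x(i)\propto\sum_{k:\,x\in G_k}w_{t,k,i}$, defined for every context $x$.
  \State Interview a fresh user, whose context is $X_t$, with prior
  $\mu_t^{X_t}$ to obtain $y_t$.
  \State For each $k$ with $X_t\in G_k$ and each $i$, set
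  $w_{t+1,k,i}=w_{t,k,i}\,\dfrac{1+y_t(i)}{1+\theta/R}$.
  \State Keep all other weights.
\EndFor
\State \Return the policy that draws $t\in[T]$ uniformly and runs the selection
rule with $\mu_t^X$.
\end{algorithmic}
\end{algorithm}

\subsection{Subroutines for welfare}
\label{sec:bt-scheme}

Let $N:=\lfloor n/2400\rfloor$. We may assume $N\ge1$, since otherwise
Theorem~\ref{thm:welfare} is trivial. An item is a pair $i=(a_i,h_i)$ of an
alternative and a \emph{level} $h_i\in\{0,\dots,H\}$, where
$H:=\lfloor\log_2N\rfloor$. Its \emph{tolerance} is $x_i:=2^{-h_i/2}$. Measuring
an item to this tolerance costs order $x_i^{-2}$ comparisons, so a menu can hold
many coarse items or a few precise ones.

\paragraph{The menu.}
Let $\mu_h$ be the prior mass of level $h$. For each $h$, draw
$N_h:=\lceil N\mu_h2^{-h}\rceil$ independent items from $\mu$ conditioned on that
level. The entries $j$ of the resulting menu satisfy
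\begin{equation}
\sum_jx_j^{-2}=\sum_h2^hN_h\le N+2^{H+1}\le3N.
\label{eq:cost}
\end{equation}

\paragraph{Selection.}
Run a knockout tournament in stages $h=0,1,2,\dots$. At stage $h$, the level-$h$
entries join the survivors and two rounds are played. A round pairs the
contestants by position, with one bye if needed. Each match is decided by a
majority of $400\cdot2^h$ comparisons, with ties broken at random. Once all
entries have joined and one contestant remains, serve its alternative $\ahat$.

\paragraph{Audit.}
To audit $i$, draw a menu. For each entry $j$, put $s_j:=x_i-\frac34x_j$ and start
a random walk at height $\lceil4/x_j\rceil$. Each step compares $a_j$ with $a_i$.
If $a_j$ wins, the walk rises by one with probability $\sigma(s_j)$. If $a_i$
wins, it falls by one with probability $\sigma(-s_j)$. Otherwise it stays in
place. Run the walks one after another, each until it reaches zero. The audit
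\emph{accepts} if all of them finish within $900N$ steps in total. Its score is
$x_i^2$ on acceptance and zero otherwise.

\subsection{Subroutines for arbitrary preferences}
\label{sec:game-scheme}

In the social choice setting, let $\Q$ be the set of $m$ point masses. In the
alignment setting, let $\Q\subseteq\B_\tau$ be a $(1/n)$-net in the $\ell_1$ norm,
with $|\Q|\le(2n+1)^m$ by the usual volume bound. The items are $\I=\Q$. In this
version, set $N:=\lfloor n/(3+3\log n)\rfloor$ and $L:=\log N$. We may assume
$N\ge3$.

\paragraph{Selection.}
Draw $q_1,\dots,q_N$ independently from $\mu$. Give entry $i$ weight $v_i=1$ and
step size $\gamma_i:=\min\{1/2,\sqrt{Li/N}\}$. In round $r=1,\dots,N$, let
$\bar q_r$ be the mixture of the entries with coefficients proportional to
$\gamma_iv_i/i$. Independently with probability $1/i$, duel $q_i$ against
$\bar q_r$. Let $Y_{r,i}$ be the outcome, or zero if there was no duel, and
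multiply $v_i$ by $1+\gamma_iY_{r,i}$. Serve $\qhat:=N^{-1}\sum_r\bar q_r$, which
is feasible by convexity. If more than $2N(1+L)$ duels would be needed, stop and
serve $q_1$.

\paragraph{Audit.}
To audit $q$, run the selection rule and then duel $q$ against $\qhat$ a further
$N$ times. If $\bar Y$ is the average outcome, the score is $\bar Y_+^4$, where
$z_+:=\max\{z,0\}$. At most $2N(1+L)+N\le n$ comparisons are used.

\section{Why the guarantees hold}
\label{sec:analysis}

We first analyze training for an arbitrary balanced audit. For each version of
MLHF, it then remains to prove balance and to show that small audit scores
protect every group.

\subsection{From balance to every challenger}

\begin{lemma}[Training guarantee]
\label{lem:training}
Let $\Gamma:=\log(2K|\I|/\delta)$ and suppose $T\ge4R\Gamma/(\theta p_{\min})$.
With probability at least $1-\delta$,
\[
\frac1T\sum_{t=1}^T\Ek\bigl[g(\mu_t^X,i)\bigr]\le3\theta
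\qquad\text{for all $k\in[K]$ and $i\in\I$},
\]
where the expectation is over a fresh user.
\end{lemma}

\begin{proof}
Condition on the past and on user $t$. The weights being updated, summed over
labels, are proportional to $\mu:=\mu_t^{X_t}$. Their total is therefore
multiplied in expectation by
$(1+\sum_i\mu(i)g(\mu,i)/R)/(1+\theta/R)\le1$. So the total weight is a
supermartingale starting at $K|\I|$. By Markov's inequality, with probability at
least $1-\delta/2$ every final weight is at most $e^\Gamma$.

Fix $k$ and $i$, and put $g_t:=\Ek[g(\mu_t^X,i)]$, which is determined before
round $t$. Since $1/(1+y)\le1-y/2$ on $[0,1]$, the mean of
$w_{t,k,i}/w_{t+1,k,i}$ given the past is at most
$1+\Pr(G_k)(\theta-g_t/2)/R$. Consequently
\[
\frac1{w_{T+1,k,i}}
\exp\left(\frac{\Pr(G_k)}R\sum_{t=1}^T\Bigl(\frac{g_t}2-\theta\Bigr)\right)
\]
has mean at most one. With probability at least $1-\delta/2$, it is at most
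$e^\Gamma$ for all $k,i$. On both events,
$T^{-1}\sum_tg_t\le2\theta+4R\Gamma/(T\Pr(G_k))\le3\theta$.
\end{proof}

Every audit below has $\theta\ge1/n$. With short interviews, $R=|\I|=O(m\log n)$.
With long interviews, $R=1$ and $\log|\I|=O(m\log n)$. In both cases
\eqref{eq:users} implies the hypothesis of the lemma.

\subsection{Welfare in the social choice setting}
\label{sec:welfare-proof}

Consider the subroutines of Section~\ref{sec:bt-scheme}. For a given user, write
$V:=\beta U$ and define the \emph{value} of a menu by
\[
V_{\mathrm{menu}}:=\max_j\bigl(V(a_j)-x_j/2\bigr).
\]

\begin{lemma}[Selection attains the menu's value]
\label{lem:knockout}
The tournament uses at most $2400N$ comparisons. Given the user and the menu,
$\E[V(\ahat)]\ge V_{\mathrm{menu}}$.
\end{lemma}

\begin{proof}
Let $P_h$ be the number of contestants at stage $h$ after the new entries join,
and set $N_h=0$ for $h>H$. Stage $h$ has at most $P_h-1$ matches, and
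\[
P_{h+1}-1=\lceil P_h/4\rceil-1+N_{h+1}\le(P_h-1)/4+N_{h+1}.
\]
Thus $P_h-1\le\sum_{h'\le h}4^{h'-h}N_{h'}$, and \eqref{eq:cost} gives
$\sum_h2^h(P_h-1)\le6N$. This proves the first claim.

Consider a match of $r$ comparisons between contestants whose values of $V$
differ by $z\ge0$. By the Chernoff bound, the worse one advances with probability
at most $(2\sqrt{\sigma(z)\sigma(-z)})^r=\cosh(z/2)^{-r}$. Because
$\cosh(z/2)^r\ge1+rz^2/8\ge z\sqrt{r/2}$, the winner's expected value is within
$\sqrt{2/r}$ of the larger value.

The bracket is fixed by the menu. The path from entry $j$ to the final contains
at most two matches at each stage $h\ge h_j$. Following this path gives
\[
\E[V(\ahat)]\ \ge\ V(a_j)-2\sum_{h\ge h_j}\sqrt{\frac2{400\cdot2^h}}
\ \ge\ V(a_j)-\frac{x_j}2.\qedhere
\]
\end{proof}

The next lemma is where we avoid a logarithmic loss from the $H+1$ levels. The
shifts $s_j$ place the items of all levels in one order, so the levels share a
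single budget of acceptances.

\begin{lemma}[The audit is balanced and detects shortfalls]
\label{lem:audit}
The audit is $(2/N)$-balanced. Given a user and a menu with
$V(a_i)-V_{\mathrm{menu}}>x_i$, it accepts $i$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Fix the user and put $\varphi(i):=V(a_i)-x_i$. In walk $j$, the logarithm of the
ratio of the upward to the downward probability is
\begin{equation}
V(a_j)-V(a_i)+s_j=\varphi(j)-\varphi(i)+x_j/4.
\label{eq:drift}
\end{equation}
If $\varphi(j)\ge\varphi(i)$, the gambler's ruin formula shows that this walk ever
reaches zero with probability at most
$\exp(-\frac{x_j}4\lceil4/x_j\rceil)\le e^{-1}$. Given the menu, the audit thus
accepts with probability at most $e^{-D_i}$, where $D_i$ counts the entries with
$\varphi(j)\ge\varphi(i)$.

Define $\nu(i):=N\mu(i)x_i^2$ and
$F(i):=\sum_{i'\in\I:\,\varphi(i')\ge\varphi(i)}\nu(i')$. The count $D_i$ is a sum of
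independent Bernoulli variables, and the choice of $N_h$ gives $\E[D_i]\ge F(i)$.
Hence $\E[e^{-D_i}]\le e^{-(1-1/e)F(i)}\le e^{-F(i)/2}$. List the items in
decreasing order of $\varphi$. Then $F(i)$ is at least the total $\nu$-mass up to
and including $i$, so
\[
N\sum_i\mu(i)g(\mu,i)\le\sum_i\nu(i)e^{-F(i)/2}\le\int_0^\infty e^{-z/2}\,dz=2.
\]

Now suppose $V(a_i)-V_{\mathrm{menu}}>x_i$. Then \eqref{eq:drift} is less than
$-x_j/4$ for every entry $j$. In particular $V(a_i)-V(a_j)>s_j$. As $|s_j|\le1$,
the downward probability is at least $\sigma(s_j)\sigma(-s_j)\ge1/6$. The net
downward drift is then at least $(1-e^{-x_j/4})/6\ge x_j/30$. The walk starts at
height at most $5/x_j$, so its expected duration is at most $150/x_j^2$. By
\eqref{eq:cost}, the total expected duration is at most $450N$, and Markov's
inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:welfare}]
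Work on the event of Lemma~\ref{lem:training}. Fix a label $k$ and an alternative
$b$. For a fresh user and the menu drawn by the deployed policy, let
$Z:=V(b)-V_{\mathrm{menu}}$. Lemmas~\ref{lem:training} and~\ref{lem:audit},
applied to the item $(b,h)$, give $\Pr_k(Z>2^{-h/2})\le12\cdot2^h/N$ for
$h=0,\dots,H$. Rounding $z$ down to a tolerance yields
\begin{equation}
\Pr\nolimits_k(Z>z)\le\frac{24}{Nz^2}\qquad\text{for all }0<z\le1.
\label{eq:tail}
\end{equation}
Below the smallest tolerance this holds because the right side exceeds one.

Let $S\subseteq G_k$ have $\Pr_k(S)=p$. By Lemma~\ref{lem:knockout}, the mean of
$U(b)-U(\ahat)$ given the user and menu is at most
$\min\{1,Z_+/\beta\}\le\one\{Z>1\}+\min\{Z_+,1\}/\beta$. Therefore
\begin{align*}
\Ek\bigl[\one_S\,(U(b)-U(\ahat))\bigr]
&\le\frac{12}N+\frac1\beta\int_0^1\min\Bigl\{p,\frac{24}{Nz^2}\Bigr\}\,dz
\le\frac{12}N+\frac{10}\beta\sqrt{\frac pN}.
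\end{align*}
Divide by $p$, choose $b$ to be the best alternative for $S$, and choose $k$ to
attain $p_S$. The bound \eqref{eq:tail} does not mention $S$, so the same training
event covers all groups.
\end{proof}

\subsection{Welfare under a KL constraint}

We would like to treat the lotteries in the net $\Q$ as alternatives. A duel
between lotteries does not follow the Bradley--Terry law, but we can simulate
one that does. We use the following result of \citet[Theorem~2]{nacu2005}. If
$J\subset(0,1)$ is a closed interval and $f:J\to(0,1)$ is real analytic, then an
algorithm turns independent coins of unknown bias $s\in J$ into a coin of bias
exactly $f(s)$, and the number of coins it uses has an exponential tail. The
tail bound can be taken uniform in $s$ by compactness, since a small change in
$s$ alters the probability of any $t$ tosses by a factor at most $(1+\eta)^t$
with $\eta$ small.

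\begin{proof}[Proof of Theorem~\ref{thm:kl}]
Fix a user and lotteries $q,q'$. Draw $a\sim q$ and $b\sim q'$, and apply the
cited algorithm to comparisons of $a$ with $b$, using
\[
f_1(s)=\frac12+\frac1{4\beta}\log\frac s{1-s}
\qquad\text{on }[\sigma(-\beta),\sigma(\beta)].
\]
Averaged over $a$ and $b$, the output has bias
$\frac12+\frac14(q-q')^\top U$. Feed independent copies of this coin into the
algorithm for $f_2(s)=\sigma(4s-2)$ on $[\frac14,\frac34]$. The result has bias
$\sigma(q^\top U-q'^\top U)$. It is a Bradley--Terry comparison of the two
lotteries with inverse temperature one.

Whether the outer algorithm requests its $t$th coin is independent of that
coin's cost. Minkowski's inequality and the two exponential tails therefore
bound the second moment of the total cost by some $c_\beta^2$, uniformly over
users and lotteries.

Run the version of MLHF in Section~\ref{sec:bt-scheme} on the alternatives $\Q$,
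with a budget of $n':=\lfloor n/(2c_\beta)\rfloor$ simulated comparisons. We may
assume $n'\ge2400$. Each simulated comparison has conditional mean cost at most
$c_\beta$ and conditional variance at most $c_\beta^2$. By Chebyshev's
inequality, a subroutine needs more than $n$ real comparisons with probability
at most $1/n'$, given the user and menu. In that case the audit rejects, and the
selection rule serves any member of $\Q$.

These changes preserve balance, replace $1/2$ by $1/4$ in
Lemma~\ref{lem:audit}, and reduce welfare by at most $1/n'$. Passing from $\Q$ to
$\B_\tau$ raises the benchmark by at most $1/n$. The proof of
Theorem~\ref{thm:welfare} now bounds the loss by
$C(1/\sqrt{n'p_S}+1/(n'p_S))$. The loss is also at most one, so it is at most
$C_\beta/\sqrt{np_S}$.
\end{proof}

\subsection{Arbitrary preferences}

With cyclic preferences a menu need not have a best entry. The selection rule of
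Section~\ref{sec:game-scheme} instead finds a mixture that no early entry beats
by much. We show that this property extends to a fresh draw from the prior.

\begin{lemma}[A random challenger has small advantage]
\label{lem:game}
For every user and prior $\mu$, an independent challenger $q\sim\mu$ satisfies
$\E[M(q,\qhat)_+^4]\le CL^4/N$.
\end{lemma}

\begin{proof}
The number of duels is a sum of independent Bernoulli variables with mean at most
$N(1+L)$. By Chebyshev's inequality, the rule stops early with probability at
most $1/N$. We analyze the run without stopping and add this probability at the
end.

\emph{Menu entries.} Given the menu and the past, $Y_{r,i}$ has mean
$M(q_i,\bar q_r)/i$ and second moment $1/i$. The expected change in $\sum_iv_i$ is
proportional to $M(\bar q_r,\bar q_r)=0$. Hence, with probability at least
$1-1/N$, all final weights are at most $N^2$. Next,
$1/(1+z)\le1-z+2z^2$ for $|z|\le1/2$. Applying this in each round shows that, for
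the final weight $v_i$,
\[
v_i^{-1}\exp\Bigl(\frac Ni\bigl(\gamma_iM(q_i,\qhat)-2\gamma_i^2\bigr)\Bigr)
\]
has mean at most one. With probability at least $1-1/N$, it is at most $N^2$ for
all $i$. On both events, $M(q_i,\qhat)\le4Li/(\gamma_iN)+2\gamma_i$, and so
\begin{equation}
M(q_i,\qhat)\le6\sqrt{Li/N}\qquad\text{for all }i\in[N].
\label{eq:menu-margin}
\end{equation}
When $\gamma_i=1/2$, this holds simply because the right side exceeds one.

\emph{Fresh challengers.} Fix $\varepsilon\in(0,1]$, and set
$\ell:=\lfloor N\varepsilon^2/(36L)\rfloor$ and $s:=\lceil6L/\varepsilon^2\rceil$. We
claim that
\begin{equation}
\Pr\bigl(M(q,\qhat)>3\varepsilon\bigr)\le\frac{CL^3}{N\varepsilon^4}.
\label{eq:game-tail}
\end{equation}
If $\ell<2s$, then $N\varepsilon^4=O(L^2)$ and the claim is trivial. Assume
$\ell\ge2s$, and call the average of $s$ menu entries, with repetition allowed, a
\emph{sparse mixture}.

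Fix one of the $N^s$ index tuples, and condition on its entries and their
average $q'$. At least $\ell-s$ of the first $\ell$ entries remain independent
draws from $\mu$. Put $\alpha:=(s+1)L/(\ell-s)$. If the set
$\{q:M(q,q')>2\varepsilon\}$ has $\mu$-mass above $\alpha$, these draws all miss it
with probability at most $N^{-s-1}$. So, with probability at least $1-1/N$, every
sparse mixture $q'$ satisfies
\begin{equation}
\max_{i\le\ell}M(q_i,q')\le2\varepsilon
\quad\Longrightarrow\quad
\mu\{q:M(q,q')>2\varepsilon\}\le\alpha.
\label{eq:compression}
\end{equation}

Now form $q'$ by sampling $s$ entries according to their coefficients in $\qhat$.
For each fixed $q$, Hoeffding's inequality gives
$|M(q,q')-M(q,\qhat)|\le\varepsilon$ except with probability
$2e^{-s\varepsilon^2/2}\le2N^{-3}$. By a union bound and Markov's inequality, and
since $4N^{-2}<1$, some sparse mixture has this accuracy both on
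$q_1,\dots,q_\ell$ and on all but a $1/N$ fraction of $\mu$. By
\eqref{eq:menu-margin}, it meets the premise of \eqref{eq:compression}. Thus
$\mu\{q:M(q,\qhat)>3\varepsilon\}\le\alpha+1/N$ outside events of total probability
$4/N$. As $\alpha=O(L^3/(N\varepsilon^4))$, this proves \eqref{eq:game-tail}.

Finally, integrate the tail:
\[
\E[M(q,\qhat)_+^4]\le\frac1N+\int_{N^{-1/4}}^14z^3\,\frac{CL^3}{Nz^4}\,dz
=O\!\left(\frac{L^4}N\right).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
In the audit, $\bar Y_+^4\le8M(q,\qhat)_+^4+8(\bar Y-M(q,\qhat))^4$. The last term
has mean $O(N^{-2})$. By Lemma~\ref{lem:game}, the audit is $\theta$-balanced with
$\theta=CL^4/N=O((\log n)^5/n)$. In the other direction, Jensen's inequality shows
that the expected score is at least the mean of $M(q,\qhat)_+^4$.
Lemma~\ref{lem:training} therefore gives $\Ek[M(q,\qhat)_+^4]\le3\theta$ for the
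deployed policy, for all $k$ and all $q\in\Q$. For $S\subseteq G_k$,
\[
\E[M(q,\qhat)\mid S]\le\E[M(q,\qhat)_+^4\mid S]^{1/4}
\le\left(\frac{3\theta}{\Pr_k(S)}\right)^{1/4}.
\]
Extending from $\Q$ to $\B_\tau$ costs nothing in the social choice setting, by
linearity, and at most $1/n$ in the alignment setting.
\end{proof}

\paragraph{More than one prompt.}
The proofs of Theorems~\ref{thm:kl} and~\ref{thm:comparison} also apply when $\Q$
is any finite class of prompt-conditioned models and each user has a personal
distribution over prompts. Wherever a response is drawn from each of two
lotteries, first draw a prompt from the user. Margins remain antisymmetric, and
the coin built from $f_1$ remains linear in expected utility. With short
interviews, $|\Q|$ replaces $m$ in \eqref{eq:users}. The $n$ comparisons are then
asked once per account, and every group competes with its own best model in $\Q$.

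\section{Related work}
\label{sec:related}

\paragraph{Distortion and groupwise alignment.}
The welfare model is due to \citet{golz2025}. The groupwise benchmarks are due to
\citet{brodkey2026}, whose work is closest to ours. They need only one comparison
per training user and none at deployment, and their algorithm is efficient under
a KL constraint. They protect observed groups, with distortion near one when a
feasible lottery is nearly ideal for each member. We use more feedback and need
neither labels nor agreement. Our handling of optional labels follows their use
of sleeping experts, which goes back to \citet{blum2020} in the multigroup
setting. \citet{aiyer2026} use conditionally independent repeated comparisons, as
we do, to rank alternatives by population-average utility.

\paragraph{Stable lotteries and menus.}
Drawing a menu from the challenger's own distribution is the idea behind stable
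lotteries \citep{cheng2020}, and \citet{jiang2020} extend it to candidates with
costs. The ordering argument in Lemma~\ref{lem:audit} is of this type, with
measurement precision as the cost. \citet{cai2026} obtain the optimal win rate
$k/(k+1)$ for $k$ sampled responses and study self-play training. In their model
the user chooses among the $k$ responses directly, with no comparison budget.
\citet{ebadian2024} derive distortion and proportional-fairness guarantees for a
single lottery from complete rankings.

\paragraph{Personalization and unlabeled groups.}
\citet{hashimoto2018} control the worst loss over all sufficiently large
unlabeled groups, whereas we compare each group with its own optimum.
\citet{azizi2022} learn a small set of arms across bandit tasks and bound total
regret against the best set of a given size. \citet{kang2026} studies how user
diversity governs the efficiency of personalized alignment, and \citet{ge2026}
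recover moments of a population with linear utilities from few comparisons per
voter.

\paragraph{Algorithmic tools.}
Knockout tournaments with increasingly long matches appear in \citet{feige1994}
and \citet{falahatgar2017}, and searching samples of several sizes at once
appears in \citet{katzsamuels2020}. \citet{dughmi2017} use exact coin simulation
to sample from exponential weights on unknown means. Our rule for arbitrary
preferences is a nonuniform variant of the game solver of
\citet{grigoriadis1995}. Its analysis combines sparse approximation of mixed
strategies \citep{althofer1994} with sample compression \citep{floyd1995}.

\appendix

\section{Welfare lower bound}
\label{app:welfare-lower}

\begin{proof}[Proof of Theorem~\ref{thm:welfare-lower}]
A user of \emph{type $b$ with gap $\Delta$} has utility $\Delta$ for $b$ and zero
for everything else. An \emph{indifferent} user has utility zero everywhere. For
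a given policy, let $P_b$ and $P_0$ be the corresponding laws of the transcript
and the response $\ahat\sim\qhat$. We give one population for each term of the
bound and use whichever yields more.

\emph{The term $1/(np)$.} Let $J=4n+2$. Half of the users are indifferent, and
the others are spread equally over $J$ types with gap one. Until $b$ is queried,
a type-$b$ user answers by fair coins. Hence
\begin{equation}
\sum_bP_b(\ahat=b)\le\sum_bP_0(b\text{ is queried or served})\le2n+1.
\label{eq:counting}
\end{equation}
Some type thus has welfare at most $1/2$, while its benchmark is one. If its mass
$1/(2J)$ is below $p$, add indifferent users, selected by a hidden uniform
attribute, until the mass is $p$. The resulting group loses at least
$\frac12\min\{1,1/(2Jp)\}$.

\emph{The term $1/(\beta\sqrt{np})$.} If $1/p>4n+2$, the first population already
gives a loss of at least $1/4$. Otherwise, spread all users equally over
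$J=\lfloor1/p\rfloor\in[8,m]$ types with gap
$\Delta=\min\{1,\sqrt{J/n}/\beta\}$. Each comparison involving $b$ adds at most
$\log\cosh(\beta\Delta/2)\le\beta^2\Delta^2/8$ to $\KL(P_0\|P_b)$, and other
comparisons add nothing. A comparison involves at most two alternatives, so
\[
\frac1J\sum_b\KL(P_0\|P_b)\le\frac{2n}J\cdot\frac{\beta^2\Delta^2}8\le\frac14.
\]
By the inequalities of Pinsker and Jensen, the average of $P_b(\ahat=b)$ is at
most $1/J+\sqrt{1/8}<1/2$. Some type therefore loses at least $\Delta/2$. Its mass
is $1/J\ge p$, and $J\ge1/(2p)$ gives the claimed order.
\end{proof}

\paragraph{One comparison per training user is not enough.}
We use the instance of \citet[Theorem~3]{golz2025}. Fix $p<1/2$ and an unknown
alternative $b$. A fraction $p$ of users have type $b$ with gap one. The rest have
utility zero for $b$ and $h\in(0,1)$ for every other alternative, where
$p\tanh(\beta/2)=(1-p)\tanh(\beta h/2)$. A single comparison from a fresh user is
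then a fair coin, so the law of the trained policy does not depend on $b$. By
\eqref{eq:counting}, for some $b$ the minority has expected welfare at most
$(2n+1)/m$, although its benchmark is one.

\section{Comparison lower bound}
\label{app:comparison-lower}

We prove Theorem~\ref{thm:comparison-lower}. Raising $p$ to $1/(8n)$ does not
change the claimed bound, so assume $p\ge1/(8n)$. Let $m=C_0n^3$ for a large
integer constant $C_0$. Define $\lambda_0=\Theta(\log m)$ by
$4m\cdot1.1^{1-\lambda_0}=1/10$, and set
\[
\alpha:=4p\le\frac12,
\qquad
\varepsilon:=\frac{\min\{1,(np)^{-1/4}\}}{8\lambda_0}.
\]

\paragraph{The population.}
For each alternative $a$, a user has independent hidden values $x_a\in\{\pm1\}$
and $y_a\in\{0,\pm1\}$, with $\Pr(x_a=-1)=1/4$ and
$\Pr(y_a=1)=\Pr(y_a=-1)=\alpha$. Given these, the user has independent signs
$Z_{ab}$ with mean $\varepsilon x_ay_b$, for all $(a,b)\in[m]^2$. For $a<b$, an
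independent fair coin sets $M_{ab}=-M_{ba}$ to either $Z_{ab}$ or $-Z_{ba}$. The
user's answers are deterministic, and for $a\ne b$,
\begin{equation}
\E[M_{ab}\mid x,y]=\frac\varepsilon2(x_ay_b-x_by_a).
\label{eq:spike}
\end{equation}
Reveal the fair coins to the policy. It then becomes an algorithm that adaptively
reads at most $n$ entries of $Z$ and returns a response $\ahat$. The prior mean of
each $x_a$ is $1/2$. The next lemma says that the algorithm cannot lower it much.

\begin{lemma}[The row values stay hidden]
\label{lem:hidden}
Every such algorithm has $\E[x_{\ahat}]\ge1/3$.
\end{lemma}

\begin{proof}
It suffices to treat deterministic algorithms. Fix $a$ and condition on
$(x_{a'})_{a'\ne a}$. Add all of row $a$ of $Z$ to the transcript at the start,
without changing the algorithm's behavior. For $s\in\{-1,0,1\}$, let $P_s$ be the
law of the transcript when $x_a$ is set to $s$. Under $P_0$, row $a$ consists of
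fair signs independent of $y$ and of the other rows.

Let $w_b^\pm$ be the current posterior probability under $P_0$ that $y_b=\pm1$,
and put $\bar y_b:=w_b^+-w_b^-$. The likelihood of a transcript factors over
columns. So these quantities change only when a new entry of column $b$ is read,
and at the end
\[
\Lambda_s:=\frac{dP_s}{dP_0}=\prod_b\bigl(1+\varepsilon sZ_{ab}\bar y_b\bigr).
\]
We first show that
\begin{equation}
\E_{P_0}[\Lambda_s^\lambda]\le2
\qquad\text{for }s=\pm1\text{ and }\lambda=\pm\lambda_0.
\label{eq:moments}
\end{equation}

Define $\kappa(w):=w-\alpha-\alpha\log(w/\alpha)$. Since $\kappa(\alpha)=0$ and
$\kappa'(w)=(w-\alpha)/w$, we have $\kappa(w)\ge(w-\alpha)^2/2$ on $(0,1]$. Hence
$\bar y_b^2\le4(\kappa(w_b^+)+\kappa(w_b^-))$. As $|\lambda|\ge1$ and
$|\lambda|\varepsilon\le1/8$, Taylor's theorem gives
$(1+z)^\lambda\le1+\lambda z+3\lambda^2z^2$ for $|z|\le\varepsilon$. It follows that
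$\Lambda_s^\lambda\le\prod_b\psi_b$, where
\[
\psi_b:=1+\lambda\varepsilon sZ_{ab}\bar y_b
+12\lambda^2\varepsilon^2\bigl(\kappa(w_b^+)+\kappa(w_b^-)\bigr).
\]
Each $\psi_b$ starts at one and is always at least $3/4$.

Suppose a new entry of column $b$ is read. Under $P_0$, the posteriors $w_b^\pm$
are martingales, so only the logarithmic terms of $\psi_b$ have nonzero drift. By
Bayes' rule, the expected increase in $-\log w_b^\pm$ is the KL divergence from
the entry's predictive law to its law given $y_b=\pm1$. Both are laws of signs
with mean in $[-\varepsilon,\varepsilon]$. The $\chi^2$ bound makes this divergence
at most $4\varepsilon^2/(1-\varepsilon^2)\le5\varepsilon^2$. Thus $\psi_b$ increases in
expectation by at most
$120\lambda^2\alpha\varepsilon^4\le160\lambda^2\alpha\varepsilon^4\psi_b$, and the other
factors do not change. After at most $n$ reads,
\[
\E_{P_0}[\Lambda_s^\lambda]\le\exp(160\lambda_0^2\alpha\varepsilon^4n)
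\le\exp(640/8^4)\le2,
\]
which is \eqref{eq:moments}.

Let $A$ be the event $\{\ahat=a\}$. Splitting according to whether
$\Lambda_{-1}>1.1$, and then according to whether $\Lambda_1<1/1.1$, we obtain from
\eqref{eq:moments}
\[
P_{-1}(A)\le1.1\,P_0(A)+2\cdot1.1^{1-\lambda_0},
\qquad
P_0(A)\le1.1\,P_1(A)+2\cdot1.1^{-\lambda_0}.
\]
So $P_{-1}(A)\le1.21\,P_1(A)+1/(10m)$. Average over $(x_{a'})_{a'\ne a}$ and sum
over $a$. With $f:=\Pr(x_{\ahat}=-1)$, this gives
$4f\le1.21\cdot\frac43(1-f)+\frac1{10}$. Hence $f<1/3$ and
$\E[x_{\ahat}]=1-2f\ge1/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comparison-lower}]
Choose $s\in\{\pm1\}$ with $s\,\E[y_{\ahat}]\ge0$, and consider the groups
$S_b:=\{x_b=s,\ y_b=-1\}$. They have a common mass $\rho\ge\alpha/4=p$. Fix $a$ and
condition on $(x_a,y_a)$. The variables $\one_{S_b}M_{ba}$ for $b\ne a$ are
independent and lie in $[-1,1]$. By \eqref{eq:spike}, each has mean
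$\rho\varepsilon(sy_a+x_a)/2$. Hoeffding's inequality and a union bound over $a$ give
\[
\E\max_a\left|\frac1m\sum_b\one_{S_b}M_{ba}
-\frac{\rho\varepsilon}2(sy_a+x_a)\right|\le C\sqrt{\frac{\log m}m}.
\]
Since $\rho\varepsilon\ge cn^{-5/4}/\log m$, the right side is at most
$\rho\varepsilon/12$ when $C_0$ is large. Taking $a=\ahat$ and applying
Lemma~\ref{lem:hidden},
\[
\frac1m\sum_b\E[\one_{S_b}M_{b\ahat}]
\ \ge\ \frac{\rho\varepsilon}6-\frac{\rho\varepsilon}{12}=\frac{\rho\varepsilon}{12}.
\]
For some $b$, the point mass on $b$ therefore has advantage at least
$\varepsilon/12$ over the policy on $S_b$. As $\lambda_0=O(\log n)$, this is the
claimed bound.
\end{proof}

\end{document}
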